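# Generalization Error for Linear Regression under Fully Decentralized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized learning, nodes train a common model while communicating only with their neighbours. We study how the network affects the generalization error of linear regression when the unknowns are split over the nodes and estimated by CoLa. Hellkvist, Özçelikkale and Ahlén computed this error after one iteration with central averaging. They found that it diverges when a node holds $n-1$, $n$ or $n+1$ unknowns, where $n$ is the number of observations. We determine its exact high-dimensional limit for arbitrary networks, at every iteration and at convergence. For overparameterized problems of finite size, we prove that the error is bounded over all networks if and only if no *group* of nodes holds $n-1$, $n$ or $n+1$ unknowns. We also bound the error of the worst network from both sides.

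## I. Introduction

A large regression problem can be shared among several nodes by giving each node some of the unknowns. When the unknowns outnumber the observations, many estimates fit the training data exactly. The distributed algorithm decides which one is returned, and thereby how well new data are predicted.

Hellkvist, Özçelikkale and Ahlén [1] showed this for CoCoA [2]. Their main theorem gives the expected generalization error after the first iteration, for noiseless isotropic Gaussian data. Later iterations are treated through an independence approximation. The same authors subsequently added training noise and proved high-probability bounds for correlated and sub-Gaussian regressors [3]. They also obtained exact formulas for continual learning, with one iteration per task or with overparameterized local problems [4].

These analyses all rely on central averaging. In the decentralized algorithm CoLa [5], a node averages only over its neighbours, and [1] leaves this case as future work. Network-dependent generalization bounds exist for gradient methods that distribute the *observations* [6], [7]. We know of no earlier characterization of the network's effect when the *unknowns* are distributed.

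We give such a characterization for the Gaussian model of [1].

- Theorem 1 gives the high-dimensional limit of the error for every network and iteration, including convergence.
- Theorem 2 decides when the error is finite at finite size, both on a given network and uniformly over networks. It shows that the guideline of [1], to keep each node's number of unknowns away from $n$, gives no protection uniformly over networks.
- Theorem 3 quantifies the worst network. With at least $2p/n$ nodes, where $p$ is the number of unknowns, it determines the worst noise amplification within a factor of 8.

**Notation:** We write $G^+$ for the pseudoinverse and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean or spectral, and $\kappa(G)=\|G\|\|G^+\|$. The all-ones vector is $\mathbf 1$, and $[K]=\{1,\dots,K\}$. We use $0\cdot\infty=0$.

## II. Problem Statement

The training data are
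$$y=Ax+w=\sum_{k=1}^K A_kx_k+w .$$
Here $A\in\mathbb R^{n\times p}$ has i.i.d. standard Gaussian entries, $x$ is fixed, and $w\sim\mathcal N(0,\sigma_w^2I_n)$ is independent of $A$, with $\sigma_w\ge0$. There are $K\ge2$ nodes. Node $k$ knows $y$ and $A_k\in\mathbb R^{n\times p_k}$, and estimates $x_k$. For $S\subseteq[K]$, the matrix $A_S$ collects the $p_S=\sum_{k\in S}p_k$ columns held by $S$.

For isotropic test regressors, the expected generalization error of the iterate $\hat x^t$ is
$$\epsilon^t=\mathbb E\|x-\hat x^t\|^2 .$$
We call a positive integer $q$ *critical* if $|q-n|\le1$, and define
$$\gamma(q)=\frac{\min\{n,q\}}{|n-q|-1}\ \text{ for noncritical }q,\qquad \gamma(q)=\infty\ \text{ for critical }q .$$
Put $\gamma_k=\gamma(p_k)$ and $r_k=\min\{n,p_k\}$.

## III. Decentralized Solution Approach

As in [5], a *network* is a symmetric, entrywise nonnegative matrix $W\in\mathbb R^{K\times K}$ with $W\mathbf 1=\mathbf 1$ and $\lambda_W:=\|W-\mathbf 1\mathbf 1^T/K\|<1$. In particular, its graph is connected. We use CoLa with the choices of [1]: no regularization, exact local solvers and subproblem parameter $K$.

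**Algorithm 1.** Start from $\hat x^0=0$ and $v_k^0=0\in\mathbb R^n$. For $t=0,1,\dots$, node $k$ computes
$$\bar v_k^t=\sum_lW_{kl}v_l^t,\qquad \Delta x_k^t=\tfrac1KA_k^+(y-\bar v_k^t),$$
$$\hat x_k^{t+1}=\hat x_k^t+\Delta x_k^t,\qquad v_k^{t+1}=\bar v_k^t+KA_k\Delta x_k^t .$$

CoCoA is the case $W=\mathbf 1\mathbf 1^T/K$.

Let $P_k=A_kA_k^+$ and $Q_k=I_n-P_k$. Let $P$ and $Q$ be the block diagonal matrices with these blocks, and let $\mathbf W=W\otimes I_n$. Define
$$U^t=(\mathbf WQ)^t\,\tfrac1K[I_n;\dots;I_n],\qquad M_k^t=P_k\sum_{i<t}U_k^i ,$$
where $U_k^i$ is the $k$th $n\times n$ block of $U^i$.

## IV. Partitioning, the Network and the Generalization Error

We begin with two preliminary results for finite problems.

**Lemma 1.** *The iterates are $\hat x_k^t=A_k^+M_k^ty$. If $A$ has rank $n$, then*
$$\|\mathbf WQ\|^2\le1-\frac{1-\lambda_W^2}{K\kappa(A)^2},\tag{1}$$
*the limits $M_k^\infty$ and $\hat x^\infty$ exist, and $A\hat x^\infty=y$.*

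Proof: See Section VII-A.

Thus, for $p\ge n$, every network reaches zero training error.

**Lemma 2.** *Let $t\ge1$ be finite, or let $t=\infty$ and $p\ge n$. Given $P$, let $u_j$ be a uniform unit vector in the range of $P_j$, and let $\chi_j=u_j^TM_j^tu_j$. Then*
$$\epsilon^t=\sum_{j=1}^K\alpha_j^t\|x_j\|^2+\beta^t\sigma_w^2,\qquad \beta^t=\sum_k\frac{\gamma_k}{r_k}\mathbb E\|M_k^t\|_F^2,\tag{2}$$
$$\alpha_j^t=1-\frac{r_j}{p_j}+\frac{r_j}{p_j}\mathbb E(1-\chi_j)^2+\tilde\gamma_j\,\mathbb E\|M_j^tu_j-\chi_ju_j\|^2+\sum_{k\ne j}\frac{n\gamma_k}{r_k}\mathbb E\|M_k^tu_j\|^2 .\tag{3}$$
*Here $\tilde\gamma_j=\frac{(np_j-2)\gamma_j-r_j}{p_j(r_j-1)}$ if $r_j\ge2$, and $\tilde\gamma_j=0$ otherwise.*

Proof: See Section VII-B.

Since $M_k^1=P_k/K$, the case $t=1$ reads $\alpha_j^1=1+K^{-2}\big((1-2K)r_j/p_j+\sum_{k\ne j}\gamma_k\big)$. This is Theorem 1 of [1]. The network enters from the second iteration on.

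To evaluate the coefficients, fix $K$ and $W$, and let
$$n\to\infty,\qquad p_k/n\to c_k\in(0,\infty)\setminus\{1\}.\tag{4}$$
Write $c=\sum_kc_k$, $C=\operatorname{diag}(c_k)$, $\rho_k=\min\{c_k,1\}$ and $N=\{k:c_k<1\}$. Consider the following equations for $D=\operatorname{diag}(d_k)$:
$$T=\big(I-\zeta(I-D)W\big)^{-1}D,\qquad T_{kk}=\rho_k\quad(k\in[K]).\tag{5}$$

At $\zeta=1$ they describe a random walk that moves according to $W$ and is killed with probability $d_k$ at each visit to $k$. The entry $T_{lk}$ is the probability that the walk started at $l$ is killed at $k$. The killing probabilities are tuned so that a walk started at $k$ also ends there with probability $\rho_k$.

**Lemma 3.** *(a) Equations (5) have a unique solution in formal power series in $\zeta$.*

*(b) If $c>1$, then at $\zeta=1$ they have a unique solution $d\in(0,1]^K$. It has $d_k=1$ outside $N$. On $N$, the numbers $\theta_k=\log\frac{d_k}{1-d_k}$ minimize the strictly convex function*
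$$\log\det\big(I-W_{NN}+\operatorname{diag}(e^{\theta_k})\big)-\sum_{k\in N}\rho_k\theta_k .$$
*This solution is the analytic continuation along $[0,1]$ of the series in (a). The matrix $C-T\circ T$ has an entrywise nonnegative inverse.*

Proof: See Section VII-C.

Let a prime denote evaluation at a second variable $\zeta'$. Define
$$m_k=\frac1K\sum_lT_{lk},\qquad h_j=\frac{m_j}{\rho_j},\qquad \mu_{jk}=m_k-h_jT_{jk},\qquad g=(C-T\circ T')^{-1}\mathbf 1 ,$$
$$\mathcal A_j=1-\frac{\rho_j}{c_j}(h_j+h_j'-h_jh_j')+\sum_kg_k\mu_{jk}\mu_{jk}',\qquad \mathcal B=\sum_kg_km_km_k'.$$
We can now state the main results.

**Theorem 1.** *Under (4), the following hold for every network $W$.*

*(a) For each finite $t$, the limits of $\alpha_j^t$ and $\beta^t$ are the sums of the coefficients of $\zeta^i\zeta'^{\,i'}$ over $0\le i,i'<t$ in $\mathcal A_j$ and $\mathcal B$, respectively.*

*(b) If $c>1$, then $\alpha_j^\infty\to\bar\alpha_j$ and $\beta^\infty\to\bar\beta$, where*
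$$\bar\alpha_j=1-\frac{\rho_j}{c_j}(2h_j-h_j^2)+\sum_{k\ne j}g_k\mu_{jk}^2,\qquad \bar\beta=\sum_kg_km_k^2 .\tag{6}$$
*All quantities in (6) are computed at $\zeta=\zeta'=1$ from Lemma 3(b).*

Proof: See Section VII-D.

The error at convergence is thus obtained from one convex minimization and one linear system, each in at most $K$ variables. For the walk started at a uniform node, $m_k$ is the probability of being killed at $k$, and $h_j$ is the probability of visiting $j$. By the Markov property, $\mu_{jk}$ is the probability of being killed at $k$ without visiting $j$.

The next result needs no asymptotics.

**Theorem 2.** *Let $p\ge n+2$. Assume that $\sigma_w>0$ or that every $x_k$ is nonzero.*

*(a) Fix $W$. If some $p_k$ is critical, then $\epsilon^t=\infty$ for all $1\le t\le\infty$. Otherwise $\sup_{t\le\infty}\epsilon^t<\infty$.*

*(b) If $p_S$ is critical for some nonempty $S\subseteq[K]$, then $\sup_W\epsilon^\infty=\infty$. Otherwise $\sup_W\sup_{t\le\infty}\epsilon^t<\infty$.*

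Proof: See Section VII-E.

Part (a) proves, on every network, the persistence of the peaks that [1] inferred from its approximation. Part (b) exhibits a second kind of peak: a tightly connected group acts like one node holding $p_S$ unknowns. It also shows that there is no other obstruction, however weak or uneven the links are.

To measure these peaks, put $c_S=\sum_{k\in S}c_k$, $\rho_S=\min\{c_S,1\}$ and
$$\bar\gamma_S=\frac{\rho_S}{|1-c_S|}\in[0,\infty],\qquad \Gamma=\max_{S\subseteq[K]}\bar\gamma_S .$$

**Theorem 3.** *Assume (4) and $c>1$.*

*(a) On every network, $\bar\beta\le2\Gamma$ and $\bar\alpha_j\le1+\bar\beta$.*

*(b) For every nonempty $S$,*
$$\sup_W\bar\beta\ge\Big(1-\frac1K\sum_{l\notin S}\rho_l\Big)^2\bar\gamma_S .$$
*If $j\notin S$ and $c_S\ge1-\rho_j/4$, then also $\sup_W\bar\alpha_j\ge\big(\frac{|S|}{2K}\big)^2\bar\gamma_S$.*

*(c) If all $c_k<1$, then $\bar\beta\ge\frac{K-1}{(c-1)(K-c)}$ on every network. Equality holds for CoCoA with equal blocks.*

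Proof: See Section VII-F.

In particular,
$$\Gamma/4\le\sup_W\bar\beta\le2\Gamma\qquad\text{whenever }K\ge2c .$$
The constants depend on neither the number of nodes nor the spectral gap.

Several ingredients have earlier counterparts. The factor $\gamma(q)$ is the one behind double descent in centralized least squares [8], [9]. The residuals of Algorithm 1 follow a projected consensus iteration [10]. Equations (5) are of the coherent potential type, which Neu and Speicher [11] showed to be exact for the Anderson model with free potentials. Our linear system (10) below is the analogue of their two-particle equation; we derive both directly. The matrix $T$ is the kernel of the roots of a random spanning forest [12]. Finally, Theorem 2(b) is related in spirit to Stewart's deterministic bound for weighted pseudoinverses, which is uniform in the weights [13].

## V. Numerical Examples

The values in this section are evaluations of the formulas above, not simulations.

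*Symmetric networks:* Let $c_k=c/K<1<c$, and let $W$ be invariant under a transitive group of node permutations. By uniqueness, all $d_k$ are equal. If $I-W$ has eigenvalues $\ell_i$, then $T$ is symmetric with eigenvalues $\pi_i=\omega/(\omega+\ell_i)$, where $\omega>0$ is fixed by $\sum_i\pi_i=c$. Put $v=\sum_i\pi_i(1-\pi_i)$. Then $m_k=1/K$, $h_j=1/c$ and $g_k=K/v$, so (6) becomes
$$\bar\alpha_j=1-\frac2c+\frac{c-1}{cv},\qquad \bar\beta=\frac1v .\tag{7}$$
For CoCoA, $v=(c-1)(K-c)/(K-1)$.

*A peak caused by the network:* Take $K=4$ and $p_k=n/2$. Group the nodes in two pairs, with weight $w_{\rm in}$ within a pair and $w_{\rm out}$ on the four other edges. Put $\delta=2w_{\rm out}/(w_{\rm in}+w_{\rm out})$. The eigenvalues of $T$ are $1,\,1-2s,\,s,\,s$, where $s\in(0,\frac12)$ solves $2s^2=\delta(1-s)(1-2s)$. Hence $v=4s-6s^2$.

| | $\bar\alpha_j$ | $\bar\beta$ |
|---|---|---|
| Centralized solution $A^+y$ | 0.50 | 1.00 |
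| $\delta=1$ (CoCoA) | 0.75 | 1.50 |
| $\delta=10^{-2}$ | 2.16 | 4.33 |
| $\delta=10^{-4}$ | 18.1 | 36.1 |

As $\delta\to0$, $\bar\beta\sim(8\delta)^{-1/2}$, although every $p_k$ is far from $n$. If the same $2n$ unknowns are split equally over three nodes, then $\Gamma=3$, and $\bar\beta\le6$ on every network.

*A gain from decentralization:* Let $c_1,c_2>1$, and let the remaining $c_k$ sum to $s<1$. Only the term $e_1$ of $\bar\beta=\sum_ke_k$, given by (10) with $\nu=m$, depends on $c_1$. On a star centred at node 2, it equals $1/(K^2(c_1-1))$. For CoCoA, $m_1=m_2\ge(1-s)/2$, so it is at least $(1-s)^2/(4(c_1-1))$. As $c_1\downarrow1$, the ratio of CoCoA's $\bar\beta$ to the star's is therefore at least $K^2(1-s)^2/4$.

## VI. Conclusions

We have characterized how partitioning and communication together determine the generalization error of CoLa. A partition is safe on all networks exactly when none of its subset sums is critical. The results concern isotropic Gaussian regressors and exact, unregularized local solvers. Other regressor distributions and regularization remain to be studied.

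## VII. Appendix

We use three known facts. In the first two, $G$ is an $n\times q$ standard Gaussian matrix.

**(F1)** $\mathbb E\|G^+\|_F^2=\gamma(q)$. This is the inverse Wishart mean; see [1], [9].

**(F2)** For $q\ge n\ge2$ and $s>0$, we have $\mathbb P(\|G^+\|\ge s)\le\big(\frac{e\sqrt q}{(q-n+1)s}\big)^{q-n+1}$; see [14] and [15, Prop. A.3]. Also $\mathbb P(\|G\|\ge2\sqrt q+s)\le e^{-s^2/2}$. By Hölder's inequality, $\mathbb E\kappa(G)<\infty$ for $q\ge n+1$. If $q/n\to c>1$, then $\limsup\mathbb E\kappa(G)^6<\infty$, and $\kappa(G)$ is below a constant with probability tending to one.

**(F3)** Independent, uniformly rotated real orthogonal projections with convergent normalized ranks are almost surely asymptotically free [16]. That is, $\frac1n\operatorname{tr}f(P_1,\dots,P_K)$ tends to a deterministic limit $\tau(f)$ for every noncommutative polynomial $f$. The trace $\tau$ vanishes on every nonempty product of factors $P_k-\tau(P_k)$ whose neighbouring indices differ.

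### A. Proof of Lemma 1

Algorithm 1 gives $y-v_k^{t+1}=Q_k(y-\bar v_k^t)$. By induction, $y-\bar v_k^t=KU_k^ty$. Summing the updates and using $A_k^+=A_k^+P_k$ gives the formula for $\hat x_k^t$.

Let $J=(\mathbf 1\mathbf 1^T/K)\otimes I_n$. Then $\mathbf W^2\preceq\lambda_W^2I+(1-\lambda_W^2)J$, and
$$\|QJQ\|=\|JQJ\|=1-\tfrac1K\lambda_{\min}\Big(\sum_kP_k\Big).$$
Since $P_k\succeq A_kA_k^T/\|A\|^2$, we obtain (1). Finally, $\sum_kM_k^t=I_n-\sum_kU_k^t\to I_n$. ∎

For later use, assume that $A$ has rank $n$, and put $Z=P(I-\mathbf WQ)^{-1}$ and $L=I-\mathbf W$. For $b\in\mathbb R^{Kn}$, the vectors $z=Zb$ and $\phi=Q(I-\mathbf WQ)^{-1}b$ satisfy
$$z=b-L\phi,\qquad Qz=0,\qquad P\phi=0.\tag{8}$$
Moreover, $\phi^TL\phi=\sum_{i<l}W_{il}\|\phi_i-\phi_l\|^2$. If every $b_k=y/K$, then $z_k=A_k\hat x_k^\infty$.

### B. Proof of Lemma 2

Condition on $P$, which fixes $M_k=M_k^t$. The blocks $A_k$ remain independent, and each is invariant under orthogonal maps of its range. Functions of $A_k^TA_k$ are independent of $P$. By (F1), for fixed $z$ in the range of $P_k$,
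$$\mathbb E\big[\|A_k^+z\|^2\mid P\big]=\frac{\gamma_k}{r_k}\|z\|^2 .$$
The vector $A_jx_j$ has a uniform direction in the range of $P_j$, independent of its length. Its mean squared length is $n\|x_j\|^2$.

Now write
$$x_k-\hat x_k^t=(x_k-A_k^+M_kA_kx_k)-\sum_{j\ne k}A_k^+M_kA_jx_j-A_k^+M_kw .$$
Averaging the squared norm over sign changes of $w$ and of the $A_j$, $j\ne k$, removes all cross terms. This finite average requires no integrability. The last two groups of terms then give $\beta^t$ and the last sum in (3).

It remains to treat the first term, say for block $j$ with $x_j\ne0$. Replace $A_j$ by $OA_j$, where $O$ is an independent Haar orthogonal map of the range of $P_j$. Put $v=A_jx_j$ and $u_j=Ov/\|v\|$. Given $P$, the vector $u_j$ is uniform and independent of $A_j$. We have
$$O^TM_jOv=\chi_jv+\|v\|\,o,\qquad \|o\|=\|M_ju_j-\chi_ju_j\| .$$
Given $A_j$ and $u_j$, the direction of $o$ is uniform in the orthogonal complement of $v$ within the range of $P_j$. If $r_j=1$, then $o=0$.

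The error vector is $(x_j-A_j^+v)+(1-\chi_j)A_j^+v-\|v\|A_j^+o$. Its first part is orthogonal to the other two. Its conditional mean square is therefore
$$\|x_j\|^2-\|A_j^+v\|^2+(1-\chi_j)^2\|A_j^+v\|^2+\|o\|^2\,\frac{\|v\|^2\|A_j^+\|_F^2-\|A_j^+v\|^2}{r_j-1},$$
without the last term if $r_j=1$.

Invariance under right rotations gives $\mathbb E\|A_j^+v\|^2=\|x_j\|^2r_j/p_j$. For $r_j\ge2$ it also gives
$$\mathbb E\|v\|^2\|A_j^+\|_F^2=\frac{\|x_j\|^2}{p_j}\,\mathbb E\|A_j\|_F^2\|A_j^+\|_F^2=\frac{\|x_j\|^2}{p_j}(np_j-2)\gamma_j .$$
The last step uses that $\|A_j\|_F$ is independent of $A_j/\|A_j\|_F$ and that $\mathbb E\|A_j\|_F^{-2}=1/(np_j-2)$. This proves (3). ∎

### C. Proof of Lemma 3

Since $T=D+\zeta(I-D)WT$, the diagonal conditions in (5) read
$$(1-d_k)\big(1-\zeta(WT)_{kk}\big)=1-\rho_k .$$
They determine the coefficients of $d_k$ recursively, starting from $d_k(0)=\rho_k$. This proves (a). For $k\notin N$ we get $d_k=1$, so row $k$ of $T$ is the $k$th unit vector.

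Now let $\zeta\in[0,1]$ and $d\in(0,1]^K$. For $l\ne k$ we have $T_{lk}\le1-d_l<1$, so $(WT)_{kk}<1$. Hence any solution has $d_k=1$ exactly when $k\notin N$. On $N$, put $\omega_k=e^{\theta_k}$ and $\Omega=\operatorname{diag}(\omega_k)$. Then
$$T_{NN}=(I-\zeta W_{NN}+\Omega)^{-1}\Omega .$$
Its diagonal is the gradient of
$$\psi(\theta)=\log\det(I-\zeta W_{NN}+\Omega)=\log\sum_{R\subseteq N}e^{\sum_{k\in R}\theta_k}\det\big[(I-\zeta W)_{N\setminus R,N\setminus R}\big].$$
All these minors are positive, except for the one with $R=\emptyset$ when $\zeta=1$ and $N=[K]$, which is zero.

Thus $\psi$ is the log-partition function of a measure whose support is $\{0,1\}^N$, possibly without the origin. The point $(\rho_k)_{k\in N}$ is interior to the convex hull of the support; in the exceptional case this uses $c>1$. Consequently $\psi-\sum_k\rho_k\theta_k$ is coercive, and its Hessian is a positive definite covariance matrix. It has a unique stationary point.

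By the implicit function theorem, this point is analytic in $\zeta$ on a neighbourhood of $[0,1]$. The resulting Taylor series of $d$ at zero solves (5), so it is the series in (a).

At $\zeta=1$, the Hessian $H$ at the minimizer satisfies
$$H=(C-T\circ T^T)_{NN},\qquad (C-T\circ T)_{NN}=\Omega^{-1}H\Omega .\tag{9}$$
A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Each row $k\notin N$ of $C-T\circ T$ is $c_k-1>0$ times a unit vector. Block triangular inversion now gives the last claim. ∎

### D. Proof of Theorem 1

We work in the limit given by (F3), with $\langle X,X'\rangle=\tau(X^TX')$. For $k\notin N$ we have $P_k=1$, and we put $Y_k=0$. For $k\in N$ put
$$Y_k=\frac{P_k-\rho_k}{\rho_k(1-\rho_k)},\qquad\text{so that}\qquad \tau(Y_k^2)=\frac1{\rho_k(1-\rho_k)} .$$
A *word* is a possibly empty product of the $Y_k$, $k\in N$, in which neighbouring indices differ. By freeness, distinct words are orthogonal, and the squared norm of a word is the product of the $\tau(Y_k^2)$ over its letters.

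Since $P_k=\rho_k+\rho_k(1-\rho_k)Y_k$, we obtain two rules.

- **(L)** On the span of words not beginning with $Y_k$, left multiplication by $P_k$ scales inner products by $\rho_k$.
- **(R)** On the span of words not ending with $Y_j$, right multiplication by $P_j$ scales inner products by $\rho_j$.

All series are formal until Step 5.

*Step 1: a linear system.* For a vector $\nu$ of scalar series, define $F^\nu$ by
$$F_k^\nu=\nu_k-\sum_{l\ne k}T_{lk}Y_lF_l^\nu .$$
Off-diagonal entries of $T$ have no constant term, so this recursion has a unique solution. By induction on the degree, $F_k^\nu$ contains no word beginning with $Y_k$. Hence the terms on the right are mutually orthogonal.

Using (L) and $\rho_k|1-c_k|=c_k-\rho_k^2$, define
$$e_k^\nu=\frac{\langle P_kF_k^\nu,P_k(F_k^\nu)'\rangle}{\rho_k^2|1-c_k|}=\frac{\langle F_k^\nu,(F_k^\nu)'\rangle}{c_k-\rho_k^2}.$$
For $l\in N$, we have $e_l^\nu=\langle Y_lF_l^\nu,Y_l(F_l^\nu)'\rangle$. For $l\notin N$ and $k\ne l$, we have $T_{lk}=0$. Orthogonality and $T_{kk}=\rho_k$ therefore give
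$$c_ke_k^\nu=\nu_k\nu_k'+\sum_lT_{lk}T_{lk}'e_l^\nu,\qquad\text{hence}\qquad \sum_ke_k^\nu=\sum_kg_k\nu_k\nu_k'.\tag{10}$$

*Step 2: the iterates.* For $b\in\mathbb R^K$, let $U_k=b_k+\zeta\sum_lW_{kl}Q_lU_l$. We claim that
$$P_kU_k=P_kF_k^\nu/\rho_k\quad\text{and}\quad\tau(P_kU_k)=\nu_k,\qquad\text{where }\nu=T^Tb .\tag{11}$$
Put $V_k=Q_kU_k/(1-d_k)$ for $k\in N$, and $V_k=U_k$ otherwise. Let $\xi=U-V$. Then $V=b-\xi+\zeta W(I-D)V$. Since $W$ is symmetric, $DV=T^T(b-\xi)$. Consequently
$$P_kU_k=\xi_k+d_kV_k=F_k+(1-\rho_k)\xi_k,\qquad F_k:=\nu_k-\sum_{l\ne k}T_{lk}\xi_l .$$
For $k\in N$ we have $P_k\xi_k=P_kU_k$. Multiplying the display by $P_k$ gives $P_kU_k=P_kF_k/\rho_k$, and then $\xi_k=Y_kF_k$. Both identities also hold for $k\notin N$, where $\xi_k=0$. Thus $F=F^\nu$. Rule (L), applied to $1$ and $F_k^\nu$, gives the trace formula.

From now on take $b=\mathbf 1/K$ unless stated otherwise. Then $\nu=m$, and $M_k^t$ is the sum of the first $t$ coefficients of $P_kU_k$.

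*Step 3: a signal in block $j$.* Let $\mu=(\mu_{jk})_k$, so that $\mu_j=0$. We claim that
$$F_k^mP_j=(F_k^\mu+\delta_{kj}m_j)P_j .$$
Both sides solve $X_k=m_kP_j-\sum_{l\ne k}T_{lk}Y_lX_l$, which has a unique solution. To check this for the right side, use $Y_jP_j=P_j/\rho_j$ if $j\in N$, and $T_{jk}=0$ for $k\ne j$ if $j\notin N$. With (11), we obtain
$$(P_kU_k-\delta_{kj}h_j)P_j=(P_kF_k^\mu/\rho_k)P_j .\tag{12}$$
A word ending with $Y_j$ could only originate from $Y_j$ times the scalar part of $F_j^\mu$. That scalar part is $\mu_j=0$, so $P_kF_k^\mu$ contains no such word. By (R), the inner product of (12) with its primed version is $\rho_j|1-c_k|e_k^\mu$.

*Step 4: finite $t$.* In Lemma 2, both $n\gamma_k/r_k$ and $\tilde\gamma_k$ tend to $1/|1-c_k|$. The matrices $M_k^t$ are uniformly bounded polynomials in the projections. Given $P$, the variable $\chi_j$ has mean $\operatorname{tr}M_j^t/r_j$ and variance $O(1/n)$. By (F3) and (11), it converges in $L^2$ to the sum of the first $t$ coefficients of $h_j$.

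For any function $X$ of $P$, we have $\mathbb E\|Xu_j\|^2=\mathbb E\|XP_j\|_F^2/r_j$. By (11) and (12), $\beta^t$ and $\alpha_j^t$ therefore converge to the coefficient sums over $i,i'<t$ of
$$\sum_ke_k^m\qquad\text{and}\qquad1-\frac{\rho_j}{c_j}+\frac{\rho_j}{c_j}(1-h_j)(1-h_j')+\sum_ke_k^\mu .\tag{13}$$
By (10), these series are $\mathcal B$ and $\mathcal A_j$. This proves (a).

*Step 5: convergence.* Let $c>1$. By (1) and (F2), there is $\vartheta<1$ such that $\|\mathbf WQ\|\le\vartheta$ with probability tending to one. For every $b$, the $i$th coefficient of $P_kU_k$ thus has norm $O(\vartheta^i)$.

Taking unit vectors for $b$ in (11) shows that the series $T$ converges for $|\zeta|<1/\vartheta$. By (11) and (12), the series $e^m$ and $e^\mu$ converge absolutely for $|\zeta|,|\zeta'|<1/\vartheta$. The first identity in (10) therefore holds at $\zeta=\zeta'=1$. By the identity theorem, $T(1)$ is the matrix of Lemma 3(b), for which that system is invertible. Hence, as $t\to\infty$, the coefficient sums of (13) tend to (6).

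It remains to exchange the limits in $n$ and $t$. By (1), there are constants $C_1,C_2$ depending only on $W$ such that
$$\|M_k^\infty-M_k^t\|\le C_1\kappa(A)^2e^{-t/(C_1\kappa(A)^2)}\le C_2\kappa(A)^3/\sqrt t .$$
By (F2), $\mathbb E\|M_k^\infty-M_k^t\|^2=O(1/t)$ uniformly for large $n$. After dividing the Frobenius norms by $\sqrt n$, each expectation in (2) and (3) is the squared $L^2$ norm of a function of $M_k^t$ that is 1-Lipschitz for the spectral norm. Its coefficient is bounded. The triangle inequality in $L^2$ justifies the exchange. ∎

### E. Proof of Theorem 2

*Step 1: reduction to one node.* Suppose that no $p_k$ is critical. By Lemma 2, it suffices to bound $\mathbb E\|M_k^t\|_F^2$. Let $Z_{kl}$ be the blocks of the matrix $Z$ in (8). Summing a geometric series gives
$$M_k^t=\sum_lZ_{kl}(U_l^0-U_l^t),\qquad U^\infty=0 .$$
Each $U_l^{t+1}$ is a convex combination of the $Q_iU_i^t$, so $\|U_l^t\|\le1/K$.

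Expand $(I-\mathbf WQ)^{-1}$ over walks from $l$ to $k$, and split each walk at its first visit to $k$. This gives $Z_{kl}=Z_{kk}X_{kl}$. Here $X_{kl}$ is a sum of products of orthogonal projections, weighted by first-passage probabilities of the walk $W$. Hence $\|X_{kl}\|\le1$, and
$$\|M_k^t\|_F\le2\|Z_{kk}\|_F\qquad(1\le t\le\infty).\tag{14}$$
If $p_k>n$, then $Q_k=0$ and $Z_{kk}=I_n$. We may therefore assume $p_k\le n-2$.

*Step 2: removing one column.* Define a symmetric matrix $\Lambda$, independent of $A_k$, by
$$v^T\Lambda v=\min\{\phi^TL\phi:\ \phi_k=v,\ P_l\phi_l=0\text{ for }l\ne k\}.$$
The minimizer is characterized by $Q_l(L\phi)_l=0$ for $l\ne k$, and it satisfies $(L\phi)_k=\Lambda v$. Applying (8) with $b$ supported on block $k$ gives
$$Z_{kk}b_k=b_k-\Lambda\phi_k,\qquad A_k^T\phi_k=0 .\tag{15}$$

Fix a column of $A_k$. Let $\mathcal V$ be the orthogonal complement of the other columns of $A_k$, so that $\dim\mathcal V\ge3$. Let $a$ be the projection of the fixed column on $\mathcal V$. Let $R$ be the inverse of the compression of $\Lambda$ to $\mathcal V$, extended by zero; Step 3 shows that it exists. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$.

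Multiplying (15) by $a^TR$ shows that the coefficient of the fixed column in $Z_{kk}b_k$ is $a^TRb_k/(a^TRa)$. The corresponding row of $A_k^+Z_{kk}$ thus has squared norm
$$\frac{\|Ra\|^2}{(a^TRa)^2}\le\frac{\lambda_1}{a^TRa}.$$
Given all other columns of $A$, the vector $a$ is standard Gaussian in $\mathcal V$. In an eigenbasis of $R$, the conditional mean of the last bound is at most
$$\mathbb E\frac1{a_1^2+(\lambda_3/\lambda_1)(a_2^2+a_3^2)}\le\sqrt{\frac{\pi\lambda_1}{2\lambda_3}}\;\mathbb E\frac1{\sqrt{a_2^2+a_3^2}}=\frac\pi2\sqrt{\frac{\lambda_1}{\lambda_3}} .\tag{16}$$
Here we bounded the density of $a_1$ by $1/\sqrt{2\pi}$ and integrated.

*Step 3: comparing eigenvalues.* Suppose that there are sets $S_-,S_+$ containing $k$, and numbers $\delta_-,\delta_+>0$, with these properties:

- $p_{S_-}\le n-2$, and every edge leaving $S_-$ has weight at most $\delta_-$.
- $p_{S_+}\ge n+2$, and every node of $S_+$ is joined to $k$ by a path of edges of weight at least $\delta_+$.

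The vectors orthogonal to all columns of $A_{S_-}$ except the fixed one form a subspace of $\mathcal V$ of dimension at least three. For such $v$, choose $\phi_l=v$ on $S_-$ and $\phi_l=0$ elsewhere. This gives $v^T\Lambda v\le K^2\delta_-\|v\|^2$.

Conversely, let $v\in\mathcal V$, and let $\phi$ be the minimizer. For $l\in S_+\setminus\{k\}$, Cauchy–Schwarz along a path gives
$$\|P_lv\|^2\le\|v-\phi_l\|^2\le(K/\delta_+)\,v^T\Lambda v .$$
Let $G$ be $A_{S_+}$ without the fixed column. It has at least $n+1$ columns, and
$$\|v\|^2/\|G^+\|^2\le\|G^Tv\|^2\le\|G\|^2(K^2/\delta_+)\,v^T\Lambda v .$$
Therefore $R$ exists, $\lambda_1\le K^2\kappa(G)^2/\delta_+$, and $\lambda_3\ge1/(K^2\delta_-)$.

Sum (16) over the columns of $A_k$. Since $Z_{kk}$ is a function of $P$, the conditioning of Section VII-B gives
$$\frac{\gamma_k}{r_k}\mathbb E\|Z_{kk}\|_F^2=\mathbb E\|A_k^+Z_{kk}\|_F^2\le\frac\pi2\,p_kK^2\sqrt{\delta_-/\delta_+}\;\mathbb E\kappa(G).\tag{17}$$
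By (F2), $\mathbb E\kappa(G)$ is bounded in terms of $n$ and $p$.

For (a), take $S_-=\{k\}$, $\delta_-=1$ and $S_+=[K]$, with $\delta_+$ the smallest positive edge weight.

For (b), suppose that no subset sum is critical. Let $\delta$ be the largest number for which the component of $k$, in the graph of edges of weight at least $\delta$, holds at least $n$ unknowns. Let $S_+$ be that component. Let $S_-$ be the component of $k$ for the edges of weight strictly greater than $\delta$. Then $p_{S_-}<n\le p_{S_+}$. Neither sum is critical, so both properties hold with $\delta_-=\delta_+=\delta$. Now (14) and (17) give a bound independent of $W$ and $t$.

*Step 4: a critical node.* Let $p_k$ be critical and $j\ne k$. By Lemma 2, it suffices to show that $M_k^tP_j\ne0$ with positive probability.

We have $\sum_lr_l\ge n+1$. Hence there are coordinate projections of ranks $r_l$ whose ranges span $\mathbb R^n$, and such that the ranges of $P_k$ and $P_j$ both contain the first coordinate axis. For these projections, all $U_l^i$ are diagonal and nonnegative. So $(M_k^tP_j)_{11}\ge1/K$.

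For every $t\le\infty$, the matrix $M_k^t$ is continuous in $P$ wherever $\sum_lP_l\succ0$. The law of $P$ has full support among projections of the given ranks. This proves the claim and completes (a).

*Step 5: a critical group.* Let $p_S$ be critical, so that $S\ne[K]$, and fix $k_0\in S$. For $0<\eta\le1$, define a network $W^\eta$ as follows. Distinct nodes of $S$ are joined with weight $1/(2K)$. Each $l\notin S$ is joined only to $k_0$, with weight $\eta/(2K)$. The remaining mass is placed on the diagonal.

We identify the limit $\eta\to0$ through Thomson's principle for electrical networks [17]. Call an antisymmetric family of edge vectors $f_{il}\in\mathbb R^n$ *feasible* if $y/K-\sum_lf_{il}$ lies in the range of $A_i$ for every $i$. By (8), the family $f_{il}=W_{il}(\phi_i-\phi_l)$ is feasible, with $y/K-\sum_lf_{il}=A_i\hat x_i^\infty$. It minimizes $\sum_{i<l}\|f_{il}\|^2/W_{il}$. Indeed, for any feasible $\tilde f$, the cross term is $2\sum_i\phi_i^T\sum_l(\tilde f_{il}-f_{il})=0$.

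On $W^\eta$, the vectors $f_l=f_{lk_0}$, $l\notin S$, extend to a feasible family exactly when
$$\frac yK-f_l\in\operatorname{range}A_l\quad(l\notin S),\qquad z_S:=\frac{|S|}Ky+\sum_{l\notin S}f_l\in\operatorname{range}A_S .$$
The objective is proportional to $\sum_{l\notin S}\|f_l\|^2$ plus $\eta$ times the sum of squares inside $S$. Compare the minimizer with a fixed extension of the least-norm point of the affine set above. This shows that $(f_l)$ converges to that point as $\eta\to0$.

Let $Q_S=I-A_SA_S^+$ and $B=\sum_{l\notin S}P_l$. The least-norm point is
$$f_l=Q_ly/K-P_l(Q_SBQ_S)^+(I-B/K)y .$$
Hence
$$A_S\hat x_S^\infty=z_S\to M_Sy,\qquad M_S=\big(I-B(Q_SBQ_S)^+\big)(I-B/K).$$
We have $\|x-\hat x^\infty\|\ge\|A_S^+(z_S-A_Sx_S)\|$. Apply Fatou's lemma, followed by the conditioning and sign changes of Section VII-B with $S$ treated as one block. For any $j\notin S$, this gives
$$\liminf_{\eta\to0}\epsilon^\infty\ge\frac{\gamma(p_S)}{\min\{n,p_S\}}\Big(\sigma_w^2\,\mathbb E\|M_S\|_F^2+n\|x_j\|^2\,\mathbb E\|M_Su_j\|^2\Big).$$
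Use the coordinate construction of Step 4 for the blocks $S$ and $j$. It gives $(M_SP_j)_{11}=1-B_{11}/K>0$. Near that configuration $Q_SBQ_S$ has constant rank, so $M_S$ is continuous. Both expectations are therefore positive, while $\gamma(p_S)=\infty$. ∎

### F. Proof of Theorem 3

All quantities are evaluated at $\zeta=\zeta'=1$. For a real vector $\nu$, let $e^\nu$ solve (10). It is nonnegative by Lemma 3. By Theorem 1,
$$\bar\beta=\sum_ke_k^m,\qquad \bar\alpha_j\ge\sum_ke_k^\mu\quad\text{for }\mu=(\mu_{jk})_k .$$
Let $h_{lk}$ be the probability that the killed walk started at $l$ visits $k$. Then $T_{lk}=h_{lk}\rho_k$.

*(a)* We have $h_j\in[0,1]$, $0\le\mu_{jk}\le m_k$ and $g\ge0$. Thus (6) gives $\bar\alpha_j\le1+\bar\beta$.

Assume $\Gamma<\infty$. On the polytope of probability vectors $q$ with $q_k\le c_k$, consider the convex function $\Phi(q)=\sum_kq_k^2/c_k$. A vertex has $q_k=c_k$ on a possibly empty set $S$, has $q_i=1-c_S$ at one further index $i$, and vanishes elsewhere. Since no subset sum equals one, $c_S<1<c_{S\cup\{i\}}$. At this vertex,
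$$\frac1{1-\Phi(q)}=\frac1{1-c_S}+\frac1{c_{S\cup\{i\}}-1}=1+\bar\gamma_S+\bar\gamma_{S\cup\{i\}} .$$
Hence $\Phi\le2\Gamma/(1+2\Gamma)$ on the whole polytope, which contains $m$ and every row of $T$. Dividing (10) by $c_k$ and summing gives
$$\bar\beta=\Phi(m)+\sum_le_l^m\,\Phi(T_{l\cdot})\le\frac{2\Gamma}{1+2\Gamma}(1+\bar\beta).$$
Therefore $\bar\beta\le2\Gamma$.

*(b)* Write $T_{lS}=\sum_{k\in S}T_{lk}$ and $\nu_S=\sum_{k\in S}\nu_k$. Divide (10) by $c_k$, sum over $k\in S$, and apply Cauchy–Schwarz. This yields
$$\Big(c_S-\min_{l\in S}T_{lS}^2\Big)\sum_{k\in S}e_k^\nu\ge\nu_S^2 .\tag{18}$$

Use the networks $W^\eta$ of Section VII-E, which are defined for any nonempty $S$. Let $\eta\to0$ along a sequence on which $d$ converges. Over any fixed number of steps, a walk started at $l\in S$ converges to an irreducible walk on $S$ with the limiting killing probabilities.

If one of these probabilities is positive, the limiting walk is killed almost surely, so $T_{lS}\to1$. Otherwise it visits every node of $S$, so $h_{lk}\to1$ for $k\in S$ and $T_{lS}\to\sum_{k\in S}\rho_k$. In both cases $\liminf T_{lS}\ge\rho_S$. Since $c_S-\rho_S^2=\rho_S|1-c_S|$, (18) gives
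$$\liminf\sum_ke_k^\nu\ge\big(\liminf\nu_S/\rho_S\big)^2\,\bar\gamma_S\qquad\text{for }\nu\ge0.\tag{19}$$

A walk from $l\notin S$ that does not reach $k_0$ is killed at $l$. Thus $h_{lk_0}\ge1-\rho_l$ and $T_{lS}\ge(1-\rho_l)T_{k_0S}$. It follows that
$$\liminf m_S\ge\rho_S\Big(1-\frac1K\sum_{l\notin S}\rho_l\Big),$$
and (19) proves the bound on $\bar\beta$.

For $j\notin S$ and $l\in S$, the walk from $l$ is killed in $S$ without visiting $j$ with probability at least
$$T_{lS}-h_{lj}\ge T_{lS}-(1-T_{lS})/\rho_j .$$
If $c_S\ge1-\rho_j/4$, the lower limit of this quantity is at least $1/2$. Hence $\liminf\mu_S\ge|S|/(2K)$, and (19) proves the bound on $\bar\alpha_j$.

*(c)* Here $N=[K]$. By (9), the symmetry and nonnegativity of $H^{-1}$, and the arithmetic–geometric mean inequality,
$$\bar\beta=\sum_{k,l}(H^{-1})_{kl}\frac{\omega_l}{\omega_k}m_k^2\ge m^TH^{-1}m\ge\frac{(\mathbf 1^Tm)^2}{\mathbf 1^TH\mathbf 1}=\frac1{c-\operatorname{tr}T^2}.$$
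The matrix $T$ is similar to a symmetric matrix, has the eigenvalue one, and has trace $c$. Thus $\operatorname{tr}T^2\ge1+(c-1)^2/(K-1)$, which gives the bound. Equality for CoCoA with equal blocks follows from (7). ∎

## References

[1] M. Hellkvist, A. Özçelikkale and A. Ahlén, "Generalization error for linear regression under distributed learning," arXiv:2004.14637, 2020.

[2] V. Smith et al., "CoCoA: A general framework for communication-efficient distributed optimization," *J. Mach. Learn. Res.*, vol. 18, 2018.

[3] M. Hellkvist, A. Özçelikkale and A. Ahlén, "Linear regression with distributed learning: A generalization error perspective," arXiv:2101.09001, 2021.

[4] M. Hellkvist, A. Özçelikkale and A. Ahlén, "Distributed continual learning with CoCoA in high-dimensional linear regression," arXiv:2312.01795, 2023.

[5] L. He, A. Bian and M. Jaggi, "CoLa: Decentralized linear learning," *NeurIPS*, 2018.

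[6] D. Richards and P. Rebeschini, "Graph-dependent implicit regularisation for distributed stochastic subgradient descent," arXiv:1809.06958, 2018.

[7] T. Zhu et al., "Topology-aware generalization of decentralized SGD," arXiv:2206.12680, 2022.

[8] L. Breiman and D. Freedman, "How many variables should be entered in a regression equation?" *J. Amer. Statist. Assoc.*, vol. 78, 1983.

[9] M. Belkin, D. Hsu and J. Xu, "Two models of double descent for weak features," arXiv:1903.07571, 2019.

[10] A. Nedić, A. Ozdaglar and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[11] P. Neu and R. Speicher, "Rigorous mean field model for CPA: Anderson model with free random variables," arXiv:cond-mat/9410064, 1994.

[12] L. Avena and A. Gaudillière, "Random spanning forests, Markov matrix spectra and well distributed points," arXiv:1310.1723, 2013.

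[13] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[14] Z. Chen and J. J. Dongarra, "Condition numbers of Gaussian random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 27, 2005.

[15] N. Halko, P.-G. Martinsson and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, 2011.

[16] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, vol. 264, 2006.

[17] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*, Mathematical Association of America, 1984.
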